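# A short proof of the asymptotic normality of the conditional moment estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stupfler (2013) adapted the moment estimator of the extreme-value index to a positive response observed together with a random covariate in a metric space. Under a condition on the local oscillation of the conditional quantiles, he proved that it is consistent in all three max-domains of attraction. He also proved that it is asymptotically normal under a second-order condition with $\gamma\neq\rho$ and suitable rate conditions. We give a short proof of both theorems, with the same hypotheses, bias and variance. The proof never conditions on the number of local observations, and it uses neither tail empirical processes nor Drees' uniform inequalities.

**AMS Subject Classifications:** 62G05, 62G20, 62G30, 62G32.

**Keywords:** Extreme-value index, moment estimator, random covariate, coupling, asymptotic normality.

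## 1 Introduction

When the normalized maximum of an independent sample has a nondegenerate limit law, the type of this law is determined by one real number $\gamma$, the extreme-value index. The cases $\gamma>0$, $\gamma=0$ and $\gamma<0$ define the Fréchet, Gumbel and Weibull max-domains of attraction. The moment estimator of Dekkers *et al.* [4] is consistent in all three. The standard account of its theory is Section 3.5 of de Haan and Ferreira [8].

If the response comes with a random covariate, the index becomes a function $\gamma(x)$. Estimators that allow it to have any sign include the kernel Pickands-type estimator of Daouia *et al.* [3] and the local moment estimators of Stupfler [11] and Goegebeur *et al.* [7]. We are concerned with the two theorems of [11]. Their original proof adapts that of [8] by conditioning on the number of covariates in a small ball. Every estimate must then be made uniform in this number, and a conditional Slutsky lemma is needed at the end. The remainders are controlled by the inequalities of Drees [5], which require modified auxiliary functions and a separate treatment of the case $\rho=0<\gamma$. The argument takes nine lemmas, and the final computation of the bias and variance is omitted.

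The proof given here rests on three observations.

- Replacing the responses outside the ball by zero does not change the estimator. It produces an independent sample of fixed size $n$, so the random local sample size disappears from the problem.
- The remainder need only be controlled in mean square. Dominated convergence does this, given a crude bound that we prove directly. One expansion then serves for both theorems and all the parameter cases.
- The influence function is a quadratic polynomial, and one integration by parts formula gives all the moments needed for the bias and variance.

Several ingredients are borrowed. The comparison of local and conditional quantile functions comes from [11]. Writing the excesses over a random threshold in terms of independent Pareto variables is classical; see [8] and Segers [10]. The work closest in method is Bobbia *et al.* [2], where an $L^p$ coupling with the limit model is applied to the Hill, Weissman and probability weighted moment estimators, without covariates. Our mean square comparison is of the same kind. Our crude bound is a weak form of known inequalities ([5]; see also Omey and Segers [9]), and its proof adapts the measure-theoretic proof of the uniform convergence theorem (Bingham *et al.* [1], Section 1.2).

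Section 2 describes the model and the estimator, and Section 3 states the theorems. They are proved in Section 4 from three lemmas, whose proofs are in Section 5.

## 2 Estimation of the conditional extreme-value index

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)\in E\times(0,\infty)$, where $E$ is a metric space. We fix $x\in E$ and omit it from most of the notation. The tail quantile function of a distribution function $F$ is $z\mapsto\inf\{y: F(y)\ge 1-1/z\}$, $z>1$. Let $U$ be that of $Y$ given $X=x$, and put $D_\alpha(z)=\int_1^z s^{\alpha-1}ds$. Auxiliary functions are taken to be measurable, as usual. The model is:

$(M_1)$ There are $\gamma\in\mathbb R$ and a positive function $a$ such that
$$\forall z>0,\qquad \lim_{t\to\infty}\frac{U(tz)-U(t)}{a(t)}=D_\gamma(z).$$

Let $\mathcal B$ be the closed ball with center $x$ and radius $h=h(n)\to0$. We assume that $p=\mathbb P(X\in\mathcal B)>0$ and set $n_x=np$. Let $Z_{1,N}\le\dots\le Z_{N,N}$ be the ordered responses whose covariates lie in $\mathcal B$. For a positive integer $k=k(n)$ and $j=1,2$, define
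$$M_n^{(j)}=\frac1k\sum_{i=1}^k\big[\log Z_{N-i+1,N}-\log Z_{N-k,N}\big]^j$$
if $N>k$, and $M_n^{(j)}=0$ otherwise. The estimator of [11] is $\widehat\gamma_n=\widehat\gamma_{n,+}+\widehat\gamma_{n,-}$, where
$$\widehat\gamma_{n,+}=M_n^{(1)},\qquad \widehat\gamma_{n,-}=\Phi\big(M_n^{(1)},M_n^{(2)}\big),\qquad \Phi(u,v)=1-\frac{v}{2(v-u^2)},$$
with $\Phi(u,v)=0$ when $v=u^2$.

## 3 Main results

### 3.1 Weak consistency

Write $\gamma_+=\max(\gamma,0)$, $\gamma_-=\min(\gamma,0)$, $q=a/U$ and $t_n=n_x/k$. Throughout the paper we assume that
$$k\to\infty\quad\text{and}\quad t_n\to\infty, \tag{1}$$
so that $n_x\to\infty$ too. Let $U_h$ be the tail quantile function of $Y$ given $X\in\mathcal B$. For a fixed $\delta>0$, the effect of localization is measured by
$$\omega_n=\sup\left\{\left|\log\frac{U_h(z)}{U(z)}\right| : \frac{t_n}{1+\delta}\le z\le n_x^{1+\delta}\right\}.$$

**Theorem 1** ([11], Theorem 1). *Suppose that $(M_1)$ and (1) hold, and that $\omega_n/q(t_n)\to0$ for some $\delta>0$. Then $\widehat\gamma_{n,+}\to\gamma_+$, $\widehat\gamma_{n,-}\to\gamma_-$ and $\widehat\gamma_n\to\gamma$ in probability.*

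### 3.2 Asymptotic normality

The second-order condition is:

$(M_2)$ Condition $(M_1)$ holds, and there are $\rho\le0$ and a function $A$ of constant sign, tending to $0$ at infinity, such that
$$\forall z>0,\qquad \lim_{t\to\infty}\frac1{A(t)}\left[\frac{U(tz)-U(t)}{a(t)}-D_\gamma(z)\right]=H_{\gamma,\rho}(z):=\int_1^z s^{\gamma-1}D_\rho(s)\,ds.$$

The estimator involves logarithms, so we set
$$D=D_{\gamma_-},\qquad f_t(z)=\frac{\log U(tz)-\log U(t)}{q(t)},\qquad R_t=f_t-D.$$
As in [11], the theorem is stated in terms of a rate function $Q$ given by the following deterministic result ([8], Lemma B.3.16; see also Fraga Alves *et al.* [6]). Assume $(M_2)$ with $\gamma\ne\rho$. If $0<\gamma<-\rho$, the limit $\ell=\lim_{t\to\infty}(U(t)-a(t)/\gamma)$ exists. Define $Q$, $\rho'$ and $\kappa$ as follows.

| Case | Parameters | $Q$ | $\rho'$ | $\kappa$ |
|---|---|---|---|---|
| (a) | $\gamma<\rho\le0$ | $A$ | $\rho$ | $0$ |
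| (b) | $\rho<\gamma\le0$ | $-q$ | $\gamma$ | $-1$ |
| (c) | ($0<\gamma<-\rho$, $\ell\ne0$) or $0<\gamma=-\rho$ | $\gamma-q$ | $-\gamma$ | $-1$ |
| (d) | ($0<\gamma<-\rho$, $\ell=0$) or $0<-\rho<\gamma$ | $\rho A/(\gamma+\rho)$ | $\rho$ | $\gamma/\rho$ |
| (e) | $0=\rho<\gamma$ | $A$ | $0$ | $1$ |

Then $Q$ has ultimately constant sign, $|Q|$ is regularly varying with index $\rho'$, and for each fixed $z>0$, as $t\to\infty$,
$$\frac{R_t(z)}{Q(t)}\to H(z)\qquad\text{and}\qquad\frac{q(t)-\gamma_+}{Q(t)}\to\kappa. \tag{2}$$
Here $H=H_{\gamma_-,\rho'}$ in cases (a)–(d), and $H=0$ in case (e). We use nothing else from second-order regular variation.

**Theorem 2** ([11], Theorem 2). *Suppose that $(M_2)$ holds with $\gamma\ne\rho$ and that (1) holds. Suppose also that $\sqrt k\,Q(t_n)\to\lambda\in\mathbb R$ and that $\sqrt k\,\omega_n/q(t_n)\to0$ for some $\delta>0$. Then*
$$\sqrt k\,(\widehat\gamma_n-\gamma)\xrightarrow{d}\mathcal N(\lambda B,V),$$
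*where*
$$B=\begin{cases}\dfrac{(1-\gamma)(1-2\gamma)}{(1-\gamma-\rho)(1-2\gamma-\rho)}&\text{in case (a)},\\[2ex] \dfrac{\gamma(1+\gamma)}{(1-\gamma)(1-3\gamma)}&\text{in case (b)},\\[2ex] -\dfrac{\gamma}{(1+\gamma)^2}&\text{in case (c)},\\[2ex] \dfrac{\gamma-\gamma\rho+\rho}{\rho(1-\rho)^2}&\text{in case (d)},\\[2ex] 1&\text{in case (e)},\end{cases}$$
*and*
$$V=\begin{cases}\gamma^2+1&\text{if }\gamma\ge0,\\[1ex] \dfrac{(1-\gamma)^2(1-2\gamma)(1-\gamma+6\gamma^2)}{(1-3\gamma)(1-4\gamma)}&\text{if }\gamma<0.\end{cases}$$

In [11], the bias for $0<\gamma=-\rho$ is written with the fourth formula. The third and fourth formulas agree there.

## 4 Proofs of the main results

We use two classical first-order facts.

- Under $(M_1)$, $q(t)\to\gamma_+$ ([8], Lemma 1.2.9).
- If $\eta$ is regularly varying with index $\alpha$, then $\eta(tz)/\eta(t)\to z^\alpha$ locally uniformly in $z>0$. This is the uniform convergence theorem ([1], Theorem 1.5.2).

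The first fact and $(M_1)$ give
$$f_t(z)=\frac1{q(t)}\log\left(1+q(t)\frac{U(tz)-U(t)}{a(t)}\right)\to D(z). \tag{3}$$
Hence $q(tz)/q(t)=[f_t(2z)-f_t(z)]/f_{tz}(2)\to z^{\gamma_-}$, so $q$ is regularly varying with index $\gamma_-$.

Let $T$ be a standard Pareto variable, with density $z^{-2}$ on $(1,\infty)$. Put $\xi=D(T)$, so that $0\le\xi\le\log T$, and write $\mu_j=\mathbb E\,\xi^j$ and $b_j=1-j\gamma_-$.

### 4.1 Weak consistency

The first lemma represents the estimator without reference to $N$.

**Lemma 1.** *Assume (1). For large $n$, the pair $(M_n^{(1)},M_n^{(2)})$ can be realized on a probability space carrying mutually independent variables $\tau,T_1,\dots,T_k$, where the $T_i$ are standard Pareto, so that on $\{\tau>1\}$*
$$M_n^{(j)}=\frac1k\sum_{i=1}^k\big[\log U_h(\tau T_i)-\log U_h(\tau)\big]^j,\qquad j=1,2.$$
*Moreover, $\tau/t_n\to1$ in probability and $\mathbb P(\tau\max_iT_i>n_x^{1+\delta})\le n_x^{-\delta}$.*

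The second lemma provides a dominating function.

**Lemma 2.** *Assume $(M_1)$. Let $\eta>0$ be regularly varying with nonpositive index, and suppose that $|R_t|/\eta(t)$ converges pointwise on $[1,\infty)$ to a continuous function. Then there are $C$ and $t_0$ such that*
$$|R_t(z)|\le C\eta(t)z^{1/4}\qquad\text{for all }t\ge t_0,\ z\ge1.$$

The third lemma collects the constants.

**Lemma 3.** *We have $\mu_j=j!/(b_1\cdots b_j)$. If $\pi(y)=b_2y^2/2-2y$ and $H=H_{\gamma_-,\rho'}$ with $\rho'\le0$, then*
$$\operatorname{Var}\pi(\xi)=\frac{1-\gamma_-+6\gamma_-^2}{b_1^2b_2b_3b_4},\qquad \mathbb E H(T)=\frac1{b_1(b_1-\rho')},\qquad \mathbb E[\pi'(\xi)H(T)]=\frac1{b_1(b_1-\rho')(b_2-\rho')}.$$

From now on we work on the space of Lemma 1, and we disregard events whose probability tends to zero. Put
$$\xi_i=D(T_i),\qquad m_j=\frac{M_n^{(j)}}{q(\tau)^j},\qquad \langle u_i\rangle=\frac1k\sum_{i=1}^ku_i.$$
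Since $\Phi(cu,c^2v)=\Phi(u,v)$ for $c>0$,
$$\widehat\gamma_{n,+}=q(\tau)m_1,\qquad\widehat\gamma_{n,-}=\Phi(m_1,m_2). \tag{4}$$
Both theorems follow from the next expansion, in which $Q$ and $H$ need not be those of Section 3.2.

**Proposition 1.** *Assume $(M_1)$ and (1). Let $Q$ have ultimately constant sign, with $|Q|$ regularly varying of nonpositive index. Suppose that $R_t/Q(t)$ converges pointwise on $[1,\infty)$ to a continuous function $H$. Let $r_n\ge1$ satisfy $r_nQ(t_n)\to\lambda\in\mathbb R$ and $r_n\omega_n/q(t_n)\to0$. Then $\mathbb EH^2(T)<\infty$ and*
$$r_n\big(m_1-\langle\xi_i\rangle\big)=\lambda\,\mathbb EH(T)+o_{\mathbb P}(1),$$
$$r_n\big(m_2-\langle\xi_i^2\rangle\big)=2\lambda\,\mathbb E[\xi H(T)]+r_n^{-1}\lambda^2\,\mathbb EH^2(T)+o_{\mathbb P}(1).$$

**Proof of Proposition 1.** Since $\mathbb E\,T^{1/2}<\infty$, Lemma 2 with $\eta=|Q|$ and dominated convergence give $\mathbb EH^2(T)<\infty$ and
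$$\varepsilon(t):=\mathbb E\big[(R_t(T)/Q(t)-H(T))^2\big]\to0.$$
Put $\Delta_i=R_\tau(T_i)/Q(\tau)-H(T_i)$. As $\tau$ is independent of the $T_i$,
$$\mathbb E\big[\langle\Delta_i^2\rangle\mathbb 1_{\{\tau\ge t_n/2\}}\big]\le\sup_{t\ge t_n/2}\varepsilon(t)\to0.$$
Thus $\langle\Delta_i^2\rangle=o_{\mathbb P}(1)$.

By Lemma 1, with probability tending to one, the points $\tau,\tau T_1,\dots,\tau T_k$ all lie in the interval that defines $\omega_n$. On this event
$$m_j=\big\langle(\xi_i+R_\tau(T_i)+w_i)^j\big\rangle\quad\text{with}\quad|w_i|\le2\omega_n/q(\tau).$$
We rewrite this as $m_j=\langle(\xi_i+d_i/r_n)^j\rangle$, where
$$d_i-\lambda H(T_i)=r_nQ(\tau)\Delta_i+\big(r_nQ(\tau)-\lambda\big)H(T_i)+r_nw_i.$$
Since $\tau/t_n\to1$, the uniform convergence theorem gives $r_nQ(\tau)\to\lambda$ and $r_n\omega_n/q(\tau)\to0$ in probability. Hence $\langle(d_i-\lambda H(T_i))^2\rangle=o_{\mathbb P}(1)$. Now
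$$r_n\big(m_1-\langle\xi_i\rangle\big)=\langle d_i\rangle,\qquad r_n\big(m_2-\langle\xi_i^2\rangle\big)=2\langle\xi_id_i\rangle+r_n^{-1}\langle d_i^2\rangle.$$
By the Cauchy–Schwarz inequality, replacing $d_i$ by $\lambda H(T_i)$ changes these averages by $o_{\mathbb P}(1)$. The weak law of large numbers finishes the proof. ∎

**Proof of Theorem 1.** By (3), Proposition 1 applies with $Q=1$, $H=0$ and $r_n=\lambda=1$. So $m_j\to\mu_j$ in probability, while $q(\tau)\to\gamma_+$. Lemma 3 gives
$$\mu_2-\mu_1^2=\frac1{b_1^2b_2}>0,\qquad\Phi(\mu_1,\mu_2)=1-b_1=\gamma_-,\qquad\gamma_+\mu_1=\gamma_+. \tag{5}$$
The result follows from (4) and the continuity of $\Phi$ at $(\mu_1,\mu_2)$. ∎

### 4.2 Asymptotic normality

**Proof of Theorem 2.** By (2), Proposition 1 applies with $r_n=\sqrt k$. In particular, $m_j-\mu_j=O_{\mathbb P}(k^{-1/2})$. From (4) and (5),
$$\widehat\gamma_n-\gamma=(q(\tau)-\gamma_+)m_1+\gamma_+(m_1-\mu_1)+\Phi(m_1,m_2)-\Phi(\mu_1,\mu_2).$$
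Since $\sqrt k\,Q(\tau)\to\lambda$, the second limit in (2) gives $\sqrt k\,(q(\tau)-\gamma_+)m_1\to\lambda\kappa/b_1$ in probability. Moreover,
$$\nabla\Phi(\mu_1,\mu_2)=\frac{(-\mu_1\mu_2,\ \mu_1^2/2)}{(\mu_2-\mu_1^2)^2}=b_1^2b_2\,(-2,\ b_2/2).$$
Set $\psi(y)=\gamma_+y+b_1^2b_2\,\pi(y)$. A first-order expansion of $\Phi$ and Proposition 1 yield
$$\sqrt k\,(\widehat\gamma_n-\gamma)=\frac1{\sqrt k}\sum_{i=1}^k\big[\psi(\xi_i)-\mathbb E\psi(\xi)\big]+\lambda B^*+o_{\mathbb P}(1),\qquad B^*=\frac\kappa{b_1}+\mathbb E[\psi'(\xi)H(T)].$$
By the central limit theorem, the limit law is $\mathcal N(\lambda B^*,\operatorname{Var}\psi(\xi))$. It remains to identify the two constants.

If $\gamma\le0$, then $\operatorname{Var}\psi(\xi)=b_1^4b_2^2\operatorname{Var}\pi(\xi)=V$ by Lemma 3. If $\gamma>0$, then $b_j=1$ and $\mu_j=j!$. In that case $\xi$ and $\pi(\xi)$ have unit variances and covariance $3-4+1=0$, so $\operatorname{Var}\psi(\xi)=\gamma^2+1$.

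In case (e), $H=0$ and $B^*=\kappa=1$. In the other cases, Lemma 3 gives
$$B^*=\frac\kappa{b_1}+\frac{\gamma_+}{1-\rho'}+\frac{b_1b_2}{(b_1-\rho')(b_2-\rho')}.$$
In case (a) only the last term remains, and it equals $B$. In case (b),
$$B^*=-\frac1{b_1}+\frac{b_1}{b_3}=\frac{\gamma(1+\gamma)}{b_1b_3}=B.$$
In cases (c) and (d) we have $b_j=1$ and $\kappa=\gamma/\rho'$, so
$$B^*=\frac\gamma{\rho'}+\frac\gamma{1-\rho'}+\frac1{(1-\rho')^2}=\frac{\gamma-\gamma\rho'+\rho'}{\rho'(1-\rho')^2}.$$
Substituting $\rho'=-\gamma$ and $\rho'=\rho$, respectively, gives $B$. ∎

## 5 Proofs of the auxiliary results

**Proof of Lemma 1.** The variables $Y_i^*=Y_i\mathbb 1_{\{X_i\in\mathcal B\}}$, $1\le i\le n$, are independent and identically distributed. Since $Y>0$, we have $N>k$ exactly when the $k+1$ largest $Y_i^*$ are positive. These values are then $Z_{N-k,N},\dots,Z_{N,N}$. So $(M_n^{(1)},M_n^{(2)})$ is a function of the $k+1$ largest $Y_i^*$.

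Define $\chi(w)=U_h(p/w)$ for $0<w<p$ and $\chi(w)=0$ for $w\ge p$. This function is nonincreasing. Let $W_1,\dots,W_n$ be independent and uniform on $(0,1)$. The event $\{W_i<p\}$ has probability $p$, and given this event $p/W_i$ is standard Pareto. Hence $\chi(W_i)$ has the law of $Y_i^*$, and we may take $Y_i^*=\chi(W_i)$. No continuity of this law is needed.

Let $W$ be the $(k+1)$-th smallest of the $W_i$. Given $W$, the $k$ smaller values, listed in the order of their indices, are independent and uniform on $(0,W)$. Write them as $W/T_1,\dots,W/T_k$ and put $\tau=p/W$. Then $\tau,T_1,\dots,T_k$ are independent and the $T_i$ are standard Pareto. On $\{\tau>1\}$, the $k$ largest $Y_i^*$ are the $U_h(\tau T_i)$, and the next one is $U_h(\tau)>0$. This proves the representation.

The variable $W$ has the Beta$(k+1,n-k)$ law, with mean $(k+1)/(n+1)$ and variance at most $(k+1)/(n+1)^2$. By Chebyshev's inequality, $\tau/t_n=k/(nW)\to1$ in probability. Finally, $\tau\max_iT_i=p/\min_iW_i$ exceeds $n_x^{1+\delta}$ with probability at most $np\,n_x^{-1-\delta}=n_x^{-\delta}$. ∎

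**Proof of Lemma 2.** Put $c_t(z)=q(tz)/q(t)$ and $e_t(z)=c_t(z)-z^{\gamma_-}$. Subtracting $D(zy)=D(z)+z^{\gamma_-}D(y)$ from $f_t(zy)=f_t(z)+c_t(z)f_{tz}(y)$ gives
$$R_t(zy)-z^{\gamma_-}R_{tz}(y)=R_t(z)+e_t(z)f_{tz}(y). \tag{6}$$

We first treat $z\in[1,2]$. Let $K$ exceed the maximum on $[1,12]$ of the limit of $|R_t|/\eta(t)$. By dominated convergence, the Lebesgue measure of
$$S_t=\{w\in[1,12]:|R_t(w)|>K\eta(t)\}$$
tends to zero. Using also (3) and the uniform convergence theorem, choose $t_0$ so that for all $t\ge t_0$ this measure is less than $1/4$ and
$$\sup_{1\le z\le2}\eta(tz)\le2\eta(t),\qquad f_t(2)\le1,\qquad f_t(3)-f_t(2)\ge\sigma:=\tfrac12\big(D(3)-D(2)\big)>0.$$

Fix $t\ge t_0$ and $z\in[1,2]$. There is $y\in[1,2]$ with $y,3y\notin S_{tz}$ and $zy,3zy\notin S_t$, because each of these four requirements excludes a set of measure less than $1/4$. Applying (6) at $y$ and at $3y$ gives
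$$|R_t(z)+e_t(z)f_{tz}(y)|\le3K\eta(t),\qquad|R_t(z)+e_t(z)f_{tz}(3y)|\le3K\eta(t).$$
Since $f_{tz}$ is nondecreasing, $f_{tz}(3y)-f_{tz}(y)\ge\sigma$ and $0\le f_{tz}(y)\le1$. Therefore $|e_t(z)|\le6K\eta(t)/\sigma$, and with $C_1=3K+6K/\sigma$,
$$\max\big(|e_t(z)|,|R_t(z)|\big)\le C_1\eta(t)\qquad(t\ge t_0,\ 1\le z\le2). \tag{7}$$

We now extend the bound by doubling. For $z=2$, identity (6) can be written
$$R_t(2y)=R_t(2)+e_t(2)D(y)+c_t(2)R_{2t}(y).$$
Let $\theta=2^{1/4}$. The function $q\eta$ is regularly varying with nonpositive index, so after increasing $t_0$ we have $c_t(2)\eta(2t)\le\theta\eta(t)$ for $t\ge t_0$. Let $K_j$ be the supremum of $|R_t(z)|/\eta(t)$ over $t\ge t_0$ and $2^j\le z\le2^{j+1}$. By (7) and the bound $0\le D(y)\le\log y$,
$$K_0\le C_1,\qquad K_j\le C_1(1+j)+\theta K_{j-1}\quad(j\ge1).$$
Hence $K_j\le C\theta^j$ with $C=C_1\sum_{i\ge0}(1+i)\theta^{-i}<\infty$. Since $\theta^j\le z^{1/4}$ for $z\ge2^j$, the lemma follows. ∎

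**Proof of Lemma 3.** Write $\dot\varphi(z)=z\varphi'(z)$. Suppose that $\varphi$ is smooth on $[1,\infty)$, that $\varphi(1)=0$, and that $\varphi$ and $\dot\varphi$ grow at most like a power of $\log z$. Integration by parts gives
$$\mathbb E\,\varphi(T)=\mathbb E\,\dot\varphi(T). \tag{8}$$
All the functions $\varphi$ used below meet these conditions.

Since $\dot D=1+\gamma_-D$, the choice $\varphi=D^j$ gives $b_j\mu_j=j\mu_{j-1}$, and hence the formula for $\mu_j$. It follows that $\mathbb E\,\pi(\xi)=-1/b_1$ and
$$\operatorname{Var}\pi(\xi)=\frac{6b_2}{b_1b_3b_4}-\frac{12}{b_1b_3}+\frac8{b_1b_2}-\frac1{b_1^2}=\frac{1-\gamma_-+6\gamma_-^2}{b_1^2b_2b_3b_4}.$$

For $\alpha,\beta\le0$, the function $\varphi=z^\beta D_\alpha$ satisfies $\dot\varphi=\beta\varphi+z^{\alpha+\beta}$. So (8) gives
$$\mathbb E[T^\beta D_\alpha(T)]=\frac1{(1-\beta)(1-\alpha-\beta)}. \tag{9}$$
Let $J=\dot H=z^{\gamma_-}D_{\rho'}$. By (8) and (9), $\mathbb EH(T)=\mathbb EJ(T)=1/[b_1(b_1-\rho')]$.

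Finally, take $\varphi=(b_2D-1)H+DJ$. Using $\dot J=\gamma_-J+z^{\gamma_-+\rho'}$ and $1+b_2=2b_1$, we find
$$\varphi-\dot\varphi=b_1(b_2D-2)H-z^{\gamma_-+\rho'}D.$$
Since $\pi'(y)=b_2y-2$, equations (8) and (9) give
$$b_1\,\mathbb E[\pi'(\xi)H(T)]=\mathbb E\big[T^{\gamma_-+\rho'}D(T)\big]=\frac1{(b_1-\rho')(b_2-\rho')}.\qquad∎$$
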